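# Insider Trading with Penalties beyond Uniform Noise: The Efficient Frontier under Strict Enforcement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-period Kyle (1985) model when the insider pays a penalty that is an arbitrary non-decreasing function of her order size. Carré, Collin-Dufresne and Gabriel solved the regulator's problem for uniform distributions and found that flat fines are efficient. We allow any symmetric log-concave fundamental, and symmetric log-concave noise with full support and regular tails. This includes Gaussian, Laplace and logistic noise. An equilibrium exists for every penalty.

In the limit where the noise traders' loss $L$ tends to zero, we obtain one formula for price informativeness that holds for all penalties and all their equilibria. It gives the leading term of the efficient frontier, which is $L/\sqrt{2\log(1/L)\log\log(1/L)}$ in the standard Gaussian model. In this limit a flat fine attains the frontier, a fine proportional to $|x|^\gamma$ with $0<\gamma<1$ attains the fraction $1-\gamma$ of it, and convex penalties attain a vanishing fraction.

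Exact efficiency of flat fines does not carry over. In the Gaussian model we construct a penalty, which includes a position limit, and an equilibrium in which prices are more informative and noise traders lose less than without regulation. This outcome dominates every sufficiently small flat fine.

## 1 Introduction

This paper asks how insider trading should be penalised in the one-period model of Kyle (1985). A regulator wants informative prices and small losses for uninformed traders, and may choose any penalty that is non-decreasing in the size of the insider's order.

Carré, Collin-Dufresne and Gabriel (2022), henceforth CCG, posed this problem and solved it for a uniform fundamental and uniform noise. In that case the expected price function is the same linear function for every penalty. They show that a flat fine on all nonzero trades is efficient, and they give numerical evidence that this conclusion survives with Gaussian distributions. With other distributions, however, the expected price depends on the penalty through a fixed point that generally has no closed form. Their Gaussian evidence therefore compares a few families of penalties and takes existence of equilibrium for granted.

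Other work restricts the penalty or changes the model. Shin (1996) and Çetin (2023) use quadratic penalties. DeMarzo, Fishman and Hagerty (1998) design enforcement outside Kyle's framework. Ma, Xia and Zhang (2025) prove existence with legal risk and a binary fundamental, and study a large-population limit. Without penalties, Kühn and Lorenz (2023) prove existence for compactly supported distributions, and Monteiro and Tourky (2026), building on McLennan, Monteiro and Tourky (2017), prove that the Gaussian equilibrium is unique. We know of no earlier result that identifies the efficient frontier over all penalties in Kyle's Gaussian model, even asymptotically.

Our approach does not solve for the equilibrium. It starts from a fact common to all penalties: a smaller order is never punished more. Combined with Bayes' rule, this determines price informativeness to leading order when enforcement is *strict*, meaning that the noise traders' loss $L$ tends to zero. For the log-concave distributions of Assumption 1, we prove that in this limit

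$$\frac{\text{informativeness}}{\text{best informativeness at loss }L}=1-\frac{\mathbb E[XC'(X)]}{L}+o(1),$$

where $X$ is the insider's order and $C$ is the penalty. The error is uniform over penalties and equilibria, the formula extends to non-differentiable penalties, and the frontier is explicit to leading order (Theorems 2 and 3).

CCG's recommendation is thus asymptotically correct for this whole class of distributions. The shape of the penalty also matters more than their model suggests. With uniform distributions every penalty delivers at least half of the best informativeness. Here all convex penalties, including linear and quadratic ones, lose an unbounded factor as $L\to0$.

CCG's exact statement is false in the Gaussian model. Small flat fines are dominated, and so is Kyle's unregulated equilibrium (Theorem 4).

We do not prove uniqueness of equilibrium, and we do not determine the frontier at intermediate loss levels. The scales in our asymptotics grow only logarithmically in $1/L$, so we make no claim of numerical accuracy at moderate $L$.

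## 2 The Model

An insider trader (IT) observes the fundamental $v$ and submits an order $X=X(v)$. Noise traders (NT) submit $u$. A competitive market maker (MM) observes $d=X+u$ and sets the price $P(d)$.

**Assumption 1.** The variables $u$ and $v$ are independent, with symmetric log-concave densities and unit variance. The density $f=e^{-\psi}$ of $u$ is positive on $\mathbb R$, and $h=\psi'$ satisfies one of the following.

- **(T1)** $h$ is regularly varying with index $\alpha-1>0$, that is, $h(sy)/h(y)\to s^{\alpha-1}$ as $y\to\infty$ for each $s>0$.
- **(T2)** $h$ is bounded. We then write $h_\infty=\lim_{y\to\infty}h(y)$ and set $\alpha=1$.

Unit variance is a normalisation. Gaussian noise satisfies (T1), and Laplace and logistic noise satisfy (T2). In both cases $\psi$ is regularly varying with index $\alpha$ and $f$ is Lipschitz. The fundamental may be bounded or unbounded. We write $\mathcal V$ for the interior of its support.

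### 2.1 Admissible penalty functions

A *penalty* is an even function $C:\mathbb R\to[0,\infty]$ with $C(0)=0$ that is non-decreasing and left-continuous on $[0,\infty)$. It is therefore lower semicontinuous. The value $+\infty$ represents a position limit. A *flat fine* is a penalty $K\mathbb I_{x\ne0}$ with $K<\infty$.

### 2.2 The insider trader's problem

Let $\hat P(x)=\mathbb E[P(x+u)]$ be the expected price function. An *equilibrium* of the game $\mathcal K(C)$ is a Borel function $X:\mathcal V\to\mathbb R$ and a price function $P$ such that

$$X(v)\in\arg\max_{x\in\mathbb R}\ x(v-\hat P(x))-C(x)\quad\text{for all }v\in\mathcal V,\tag{1}$$

$$P(y)=\mathbb E[v\mid d=y]=\frac{\mathbb E[vf(y-X)]}{\mathbb E[f(y-X)]}.\tag{2}$$

We do not assume that $X$ is odd, continuous or integrable. The IT's gross and net profits are

$$\pi(v)=X(v)\big(v-\hat P(X(v))\big),\qquad \pi^N(v)=\pi(v)-C(X(v)).$$

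### 2.3 The regulator's problem

The regulator cares about the loss of the NT and the informativeness of the price:

$$L=\mathbb E[u(P(d)-v)],\qquad I=1-\mathbb E[\operatorname{Var}(v\mid d)]=\mathbb E[P(d)^2]=\mathbb E[v\hat P(X)].\tag{3}$$

The expected fine is $F=\mathbb E[C(X)]$. The *efficient frontier* is described by

$$I^*(\ell)=\sup\{I:\ \text{some penalty has an equilibrium with informativeness }I\text{ and }L\le\ell\}.$$

CCG use the expected post-trade standard deviation $S$ instead of $I$. In their model the two criteria are equivalent, because their Lemmas 1 and 6 show that $S$ is a decreasing affine function of $\mathbb E[P(d)^2]$.

## 3 Existence of equilibrium for $\mathcal K(C)$

**Theorem 1.** *Let Assumption 1 hold.*

*(a) For every penalty $C$, the game $\mathcal K(C)$ has an equilibrium.*

*(b) For every positive $\tau\in\mathcal V$, some flat fine has an equilibrium in which the IT trades if and only if $|v|>\tau$.*

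### 3.1 Preliminary results on prices and profits

The next two lemmas are proved in the Appendix.

**Lemma 1.** *Let $P$ be given by (2).*

*(i) $P$ is locally Lipschitz. If $\mathbb P(|X|\le b)\ge1/2$, then $|P|$ is bounded by a polynomial that depends only on $b$ and the two distributions.*

*(ii) $\hat P$ is $C^1$ and $\hat P'(x)=\mathbb E[h(u)P(x+u)]$. If $X$ is non-decreasing, then so is $P$, and $\hat P'(x)=\mathbb E[P'(x+u)]$.*

*(iii) If $X_n\to X$ in probability, then $\hat P_n\to\hat P$ locally uniformly and $(L_n,I_n)\to(L,I)$.*

**Lemma 2.** *Every equilibrium has the following properties.*

*(i) $X$ is non-decreasing.*

*(ii) $\pi(v)\ge x(v-\hat P(x))$ for all $x$ between $0$ and $X(v)$. In particular $0\le X^2\hat P'(X)\le\pi$.*

*(iii) $L=\mathbb E[\pi]$. More generally, if $k$ is non-decreasing and 1-Lipschitz with $k(0)=0$, then*

$$\mathbb E\big[k(X)(v-\hat P(X))\big]=\mathbb E\big[(k(X)-k(d))(v-P(d))\big].\tag{4}$$

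*(iv) $L^2\le I(1-I)\le1/4$, and for every $s\in\mathcal V$,*

$$-\frac{L}{\mathbb E[(s-v)^+]}\le X(s)\le\frac{L}{\mathbb E[(v-s)^+]}.$$

In the Gaussian case, the identity $L=\mathbb E[\pi]$ and the bound $L\le1/2$ appear in Monteiro and Tourky (2026).

### 3.2 Proof of Theorem 1

We take a fixed point among monotone strategies, in the spirit of Athey (2001), and then remove a cap on orders. A cap is removed in a similar way, for a Kyle model with hidden entry, in Appendix A.3 of *The Price of Being Right* (2027).

Fix $n$. The odd non-decreasing functions on $\mathcal V$ that are bounded by $n$ form a convex compact subset of $L^1(\text{law of }v)$. For such an $X$, the function $\hat P$ is odd, continuous and non-decreasing.

The objective in (1) is upper semicontinuous, so it has maximisers on $[-n,n]$. Maximisers $x,x'$ at $v,v'$ satisfy $(x-x')(v-v')\ge0$. As in CCG's Lemmas 2–4, the maximiser is therefore unique except at countably many $v$. Let $\Phi(X)(v)$ be the maximiser of smallest magnitude when $|v|>\tau$, and $0$ otherwise. Then $\Phi(X)$ is odd and non-decreasing.

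By Lemma 1(iii) and lower semicontinuity of $C$, limits of maximisers are maximisers. Hence $\Phi$ is continuous, and Schauder's theorem gives a fixed point $X_n$.

For (a), take $\tau=0$. Then $X_n$ is an equilibrium for the penalty $C$ combined with the position limit $n$.

For (b), define $\Phi$ with $C=0$, and put $K_n=\max_{|x|\le n}x(\tau-\hat P_n(x))$. The maximal gross profit is non-decreasing in $|v|$, so $X_n$ is an equilibrium for the flat fine $K_n$ combined with the position limit $n$. Also $K_n\mathbb P(|v|>\tau)\le L_n\le1/2$.

In both cases Lemma 2(iv) bounds $X_n(s)$ independently of $n$. By Helly's theorem a subsequence converges everywhere to some $X$, and in case (b) we may assume $K_n\to K$. Lemma 1(iii) and lower semicontinuity let us pass to the limit in (1), so $X$ is an equilibrium.

In case (b), $X(v)=0$ for $|v|\le\tau$. For $|v|>\tau$, the order $X(v)$ maximises the gross profit. That maximum is positive because $\hat P(0)=0$, so $X(v)\ne0$. ∎

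## 4 Efficient frontier under strict enforcement

For any equilibrium, define

$$M=\mathbb E\big[\pi-X^2\hat P'(X)\big].\tag{5}$$

By Lemma 2, $0\le M\le L$. If $C$ is finite and differentiable away from $0$, the IT's first-order condition gives $M=\mathbb E[XC'(X);X\ne0]$. So $M$ measures the marginal penalty on the orders that are actually placed.

For small $\ell>0$, define positive numbers $t$, $a$, $\xi$ by

$$\mathbb P(v>t)=\ell,\qquad f(a)=\ell,\qquad f(\xi)=1/a.$$

Let $\kappa=h(\xi)$ under (T1) and $\kappa=h_\infty/2$ under (T2), and put

$$\Gamma(\ell)=\frac{\ell\,t}{\kappa\,a^2}.\tag{6}$$

**Theorem 2.** *Let Assumption 1 hold. Along any sequence of penalties and equilibria with $0<L\to0$,*

$$\frac{I}{\Gamma(L)}=1-\frac ML+o(1).\tag{7}$$

**Theorem 3.** *Let Assumption 1 hold.*

*(a) As $\ell\to0$, we have $I^*(\ell)\sim\Gamma(\ell)$, and there are flat fines with equilibria satisfying $L\le\ell$ and $I\sim I^*(\ell)$.*

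*(b) Fix $0\le\gamma<1$, let $C(x)=K|x|^\gamma\mathbb I_{x\ne0}$, and let $K\to\infty$. For any choice of equilibria, $0<L\to0$ and*

$$I/I^*(L)\to1-\gamma,\qquad F/L\to1.$$

*(c) Along any sequence of convex penalties and equilibria with $0<L\to0$,*

$$I/I^*(L)\le\frac{1+o(1)}{\log(1/L)}.$$

A sequence of equilibria with $0<L\to0$ is therefore asymptotically efficient if and only if $M/L\to0$. Since $F\le L$ always holds, part (b) also shows that large flat fines asymptotically maximise revenue for a given loss.

With $\lambda=\log(1/\ell)$, formula (6) gives the following frontiers.

| Fundamental | Noise | Leading term of $I^*(\ell)$ |
|---|---|---|
| Gaussian | Gaussian | $\ell/\sqrt{2\lambda\log\lambda}$ |
| Uniform | Gaussian | $\sqrt3\,\ell/(2\lambda\sqrt{\log\lambda})$ |
| Laplace | Laplace | $2\ell/\lambda$ |

For comparison, CCG's model has $\hat P(x)=x/2$, which gives $\mathbb E[P(d)^2]=L-M/2$. This is why no penalty loses more than half of the frontier there.

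### 4.1 Intuition

When $L$ is small, sizeable insider orders are rare, and the MM attributes any order flow below about $a$ to noise. Orders below that size barely move the price.

An IT who trades more could cut her order to just under $a$ without paying a higher penalty. So she must earn about $at$ before penalties. Orders much larger than $a$ cannot earn that much, because the MM would recognise them.

Information therefore comes from types near $\pm t$ who order about $\pm a$. It enters the price when the noise pushes the order flow further out. On average over these orders $\hat P'\approx\kappa\hat P$, and the first-order condition reads $a\hat P'\approx t-C'$. Each trade thus costs the NT about $at$ and contributes about $t(t-C')/(\kappa a)$ to $I$. This gives (7).

### 4.2 Conventions

Fix a sequence of equilibria with $\ell=L\to0$, and let $\lambda=\log(1/\ell)$. Fix $\eta\in(0,1/100)$ such that $(1+2\eta)^\alpha<1+4^{-\alpha}$. All statements are meant far enough along the sequence, and $c$ denotes a positive constant that may change from line to line. We use two symbols for errors, both uniform in the types and orders concerned.

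- $\mathcal N$ is a quantity of either sign that is $O(a^{-j})$ for every $j$.
- $\omega$ is a quantity for which $\limsup|\omega|$, taken along the sequence, tends to $0$ as $\eta\to0$.

The reflection $v\mapsto-X(-v)$ of an equilibrium is an equilibrium, so each estimate for buyers also holds for sellers.

Regular variation of $\psi$ gives $\lambda=a^{\alpha+o(1)}$, so every positive power of $\ell$ is $\mathcal N$. It also gives, for fixed $s>0$,

$$f(sa+O(1))=\ell^{\,s^\alpha+o(1)},\qquad f(s\xi+O(1))=a^{-s^\alpha+o(1)}.\tag{8}$$

Log-concavity gives $\xi=O(\log a)$, $1\le t\le c\lambda$, and $\mathbb P(u>y)\le cf(y)$ for $y\ge0$.

The function $\log\mathbb P(v>z)$ is concave, and equals $\log\frac12$ at $0$ and $\log\ell$ at $t$. Hence

$$\mathbb P(v>z+r)\le\mathbb P(v>z)\,(2\ell)^{r/t}\qquad(z\ge t,\ r\ge0).\tag{9}$$

By Jensen's inequality and (9), $\mathbb E[(|P(d)|-2t)^+]\le\mathbb E[(|v|-2t)^+]\le4t\ell^2$. Consequently

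$$|v|\le2t\ \text{ and }\ |P(d)|\le3t\quad\text{outside an event of probability }O(\ell^2).\tag{10}$$

We will often use the following rule.

**(R)** *A fixed polynomial in $|u|$, $|v|$, $|P(d)|$ has integral $\ell\mathcal N$ over any event of probability $\ell\mathcal N$.*

To see this, split according to whether $|u|+|v|+|P(d)|\le\lambda^2$, and note that the three variables have uniformly bounded exponential moments.

### 4.3 The size of informative orders

**Lemma 3 (small orders do not move the price).**

*(i) $\mathbb E[(1+|v|)(|X|\wedge1)]\le c\ell$.*

*(ii) $|P(y)|\le c\ell/f(|y|+1)$ for all $y$.*

*(iii) $\hat P(x)$ and $\hat P'(x)$ are $\mathcal N$ for $|x|\le(1-\eta)a$. Moreover $\mathbb E[(1+|h(u)|)P^-(x+u)]=\mathcal N$ for all $x\ge0$.*

**Proof.** By Lemma 2(iv), $X\to0$ pointwise and $|X|\le c\ell$ on $[-\frac12,\frac12]$. By Lemma 1, $\hat P\to0$ uniformly on $[-1,1]$. For $|v|>\frac12$, the inequality $\pi\ge0$ then shows that $vX(v)\ge0$, and Lemma 2(ii) gives $\pi(v)\ge\frac12|v|(|X|\wedge1)$. Since $\mathbb E[\pi]=\ell$, this proves (i).

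The numerator in (2) equals $\mathbb E[v(f(y-X)-f(y))]$, which is $O(\ell)$ by (i). The denominator is at least $\frac12f(|y|+1)$. This proves (ii).

By (ii) and (8), $P(y)=\mathcal N$ for $|y|\le(1-\eta/2)a$. The event $|u|>\eta a/2$ has probability $\mathcal N$, and $P$ and $h$ are polynomially bounded. Hence $\mathbb E[(1+|h(u)|)|P(x+u)|]=\mathcal N$ for $|x|\le(1-\eta)a$. This proves (iii), since $P^-(x+u)\le|P(u)|$ when $x\ge0$. ∎

If $X(v)>a/2$, then $v>\frac12$, and Lemma 2(ii) gives $\pi(v)\ge\frac a2(v-\mathcal N)$. Thus $\mathbb P(X>a/2)\le c\ell/a<\ell$. Since $X$ is non-decreasing,

$$X(v)>a/2\quad\Longrightarrow\quad v>t\ \text{ and }\ \pi(v)\ge at/3.\tag{11}$$

Now split the types into the sets

$$D=\{|X|<(1-\eta)a\},\qquad A_\pm=\{(1-\eta)a\le\pm X\le(1+\eta)a,\ |v|\le(1+\eta)t\},$$

and the remaining set $Z$. Put $A=A_+\cup A_-$.

**Lemma 4 (larger orders are too rare to matter).** *$\mathbb P(Z)=\ell\mathcal N$ and $\mathbb E[\pi;Z]=\ell\mathcal N$.*

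**Proof.** For fixed $s>0$, let $e(s)=\mathbb P(X>(1+s)a)$, which is at most $\ell$. Apply (4) with $k(y)=(y-(1+2s)a)^+$.

On the left side the integrand is nonnegative. It is at least $\frac{s}{1+3s}\pi$ when $X>(1+3s)a$.

On the right side $|k(X)-k(d)|\le|u|$. When $X\le(1+s)a$, this difference vanishes unless $d>(1+2s)a$. By (8) and Lemma 3(i),

$$\mathbb P\big(X\le(1+s)a,\ d>(1+2s)a\big)\le\mathbb P\big(u>(1+2s)a-1\big)+\mathbb P(X>1)\,\mathbb P(u>sa)=\ell\mathcal N.$$

Using (10), (R) and $\mathbb E|u|\le1$, we obtain

$$\frac{s}{1+3s}\,\mathbb E\big[\pi;X>(1+3s)a\big]\le5t\,e(s)+\ell\mathcal N.\tag{12}$$

With (11), this gives $e(3s)\le c_s\,e(s)/a+\ell\mathcal N$. Iterating $j$ times from $3^{-j}s$ yields $e(s)=O(\ell a^{-j})$. So $e(s)=\ell\mathcal N$ for every $s>0$, and (12) then gives $\mathbb E[\pi;X>(1+\eta)a]=\ell\mathcal N$.

It remains to consider types with $|X|\le(1+\eta)a$ and $|v|>(1+\eta)t$. They have probability $\ell\mathcal N$ by (9). For them $\pi\le2a\,\mathbb E[|v-P(d)|\mid v]$, so (R) applies. ∎

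On $A_+$ we have $t<v\le(1+\eta)t$. Lemma 2(ii) and the bound $\hat P(X)\ge\hat P(0)=\mathcal N$ give

$$(1-\eta)a(v-\mathcal N)\le\pi\le(1+\eta)a(v+\mathcal N).$$

It follows that

$$\pi=(1+\omega)at\ \text{ and }\ \hat P'(X)\le\frac{2t}{a}\ \text{ on }A,\qquad \mathbb P(A)\le(1+\omega)\frac{\ell}{at}.\tag{13}$$

On $A_+$ we also get $\hat P(X)=v-\pi/X\le3\eta t$. By Lemma 3(iii) and monotonicity of $P$,

$$P^+(X+z)\,\mathbb P(u>z)\le4\eta t\qquad\text{on }A_+,\text{ for every }z.\tag{14}$$

Next we restrict $I$ and $L-M$ to $A$. Write $I=\mathbb E[v(\hat P(X)-\hat P(0))]$. On $D$, both $|\hat P(X)-\hat P(0)|$ and $X^2\hat P'(X)$ are at most $\mathcal N\,(|X|\wedge1)$. Lemma 3(i), Lemma 4 and (R) therefore give

$$I=\mathbb E[vP(d);A]+\ell\mathcal N,\tag{15}$$

$$L-M=(1+\omega)\frac{a^2}{t}J+\ell\mathcal N,\qquad\text{where }J=\mathbb E\big[|v|\hat P'(X);A\big].\tag{16}$$

### 4.4 Informativeness is proportional to price impact

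**Lemma 5.** *We have*

$$\kappa I\le(1+\omega)J+\ell\mathcal N\qquad\text{and}\qquad J\le(1+\omega)\kappa I+o(\ell t/a^2).$$

**Proof under (T1).**

*Step 1: the price rises abruptly.* Let $\mathcal Y=[(1-2\eta)a,(1+2\eta)a]$. We claim that

$$y,\,y+1\in\mathcal Y\ \text{ and }\ P(y+1)\le t/2\quad\Longrightarrow\quad P(y)=\mathcal N.\tag{17}$$

Let $B=\{X>a/2\}$, and for $y\in\mathcal Y$ put

$$r(y)=\frac{\mathbb E[f(y-X);B]}{f(y)},\qquad m(y)=\frac{\mathbb E[vf(y-X);B]}{f(y)}.$$

By (11), $m\ge tr$. Outside $B$ we have $y-X\ge a/4$, so

$$|f(y-X)-f(y)|\le(|X|\wedge1)\sup_{z\ge a/4}(1+h(z))f(z)\le(|X|\wedge1)\,\ell^{\,4^{-\alpha}+o(1)}.$$

Also $f(y)\ge\ell^{(1+2\eta)^\alpha+o(1)}$. By Lemma 3(i) and the choice of $\eta$, replacing $f(y-X)$ by $f(y)$ outside $B$ changes the numerator and the denominator of (2) by $f(y)\mathcal N$. Since $\mathbb E[v]=0$ and $\mathbb E[1+|v|;B]=O(\ell)$,

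$$P(y)=\frac{m(y)+\mathcal N}{1+r(y)+\mathcal N}\qquad(y\in\mathcal Y).$$

If $P(y+1)\le t/2$, this formula and $m\ge tr$ give $m(y+1)\le2t$.

For $X>a/2$, the logarithmic derivative of $y\mapsto f(y-X)/f(y)$ on $\mathcal Y$ is

$$h(y)-h(y-X)\ge h\big((1-2\eta)a\big)-h\big((\tfrac12+2\eta)a\big)\ge c\,h(a).$$

Hence $m(y)\le2t\,e^{-ch(a)}$. This is $\mathcal N$, because $h(a)=a^{\alpha-1+o(1)}$ with $\alpha>1$. So (17) holds.

*Step 2: the IT stays away from the rise.* Let $x$ be the order of a type in $A_+$, and let $z=(1-\eta)\xi$. By (14) at $0$, $P(x)\le8\eta t$. Since $P'\ge0$, (13) gives

$$f(z+1)\big(P(x+z+1)-P(x)\big)\le\hat P'(x)\le2t/a.$$

By (8), $af(z+1)\to\infty$. So $P(x+z+1)\le8\eta t+o(t)<t/2$, and (17) gives $P(x+z)=\mathcal N$. With Lemma 3(iii), we obtain

$$\hat P(x)=\mathbb E[P^+(x+u);u>z]+\mathcal N,\qquad \hat P'(x)=\mathbb E[h(u)P^+(x+u);u>z]+\mathcal N.\tag{18}$$

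*Step 3: comparison.* Since $h$ is non-decreasing, (18) gives $\hat P'(x)\ge h(z)\hat P(x)+\mathcal N$, where $h(z)=(1+\omega)\kappa$. Multiply by $v$, integrate over $A_+$, and do the same on $A_-$. By (15), this is the first inequality.

For the second, split the last expectation in (18) at $z'=(1+\eta)\xi$. For $u\le z'$ we have $h(u)\le(1+\omega)\kappa$. This part and its counterpart on $A_-$ contribute at most $(1+\omega)\kappa I+\ell\mathcal N$ to $J$. By (10) and (R), the rest contributes at most

$$6t^2\,\mathbb P(A)\,\mathbb E[h(u);u>z']+\ell\mathcal N=6t^2\,\mathbb P(A)f(z')+\ell\mathcal N.$$

This is $o(\ell t/a^2)$, by (13) and $f(z')=o(1/a)$. ∎

**Proof under (T2).** Here the price need not rise abruptly, and we use an identity instead.

*Step 1: an identity for $J$.* Let $\Lambda(x)=\mathbb E[|P|'(x+u)]=\mathbb E[h(u)|P(x+u)|]$. Conditioning on $d$ and then integrating by parts in $u$ gives

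$$\mathbb E[v\Lambda(X)]=\mathbb E[P(d)\,|P|'(d)]=\tfrac12\mathbb E\big[h(u)P(d)|P(d)|\big].$$

These expectations exist, since $\mathbb E[|v|P'(d)]\le h_\infty\mathbb E|vP(d)|<\infty$.

Because $P$ is monotone, $|\Lambda(x)-\Lambda(0)|\le h_\infty|\hat P(x)-\hat P(0)|$. Also $\Lambda(0)=\mathcal N$. The argument for (15) thus gives $\mathbb E[v\Lambda(X)]=\mathbb E[v\Lambda(X);A]+\ell\mathcal N$. On $A_\pm$, Lemma 3(iii) gives $\Lambda(X)=\pm\hat P'(X)+\mathcal N$. Therefore

$$J=\tfrac12\mathbb E\big[h(u)P(d)|P(d)|\big]+\ell\mathcal N.\tag{19}$$

*Step 2: price moves come with large noise of the same sign.* Define $z$ by $\mathbb P(u>z)=\sqrt\eta$, so that $h(z)=(1+\omega)h_\infty$. We claim that

$$\mathbb E[P^+(d)^2;u\le z]\le4\sqrt\eta\,I+\ell\mathcal N.\tag{20}$$

When $u\le z$ we have $P^+(d)\le P^+(X+z)$. We treat four sets of types in turn.

- If $X\le1$, this bound is $O(\ell)$ by Lemma 3(ii), so the contribution is $O(\ell^2)$.
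- If $1<X<(1-\eta)a$, the bound is $\mathcal N$, and these types have probability $O(\ell)$.
- The set $Z$ contributes $\ell\mathcal N$ by (R).
- On $A_+$, (14) gives $P^+(X+z)\le4\sqrt\eta\,v$. The contribution is at most $4\sqrt\eta\,\mathbb E[vP^+(d);A_+]$.

By (15) and Lemma 3(iii), $\mathbb E[vP^+(d);A_+]\le I+\ell\mathcal N$. This proves (20).

Outside the events $\{P(d)>0,\ u\le z\}$ and $\{P(d)<0,\ u\ge-z\}$, the integrand in (19) lies between $h(z)P(d)^2$ and $h_\infty P(d)^2$. So (19), (20) and its mirror image give $J=(1+\omega)\frac{h_\infty}{2}I+\ell\mathcal N$. ∎

### 4.5 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Lemma 5 and (16) give

$$I/\Gamma(L)=(1+\omega)(1-M/L)+o(1).$$

Since $0\le M/L\le1$ and $\eta$ is arbitrarily small, (7) follows. ∎

**Proof of Theorem 3.** We first prove (b) with $\Gamma$ in place of $I^*$, and then (a) and (c).

*Power penalties.* Since $F\le L\le\frac12$ and $K\to\infty$, we have $X\to0$ in probability. Hence $L\to0$ by Lemma 1. If $L$ were $0$, Lemma 2(iv) would give $X=0$ and $P=0$, and the objective in (1) would be unbounded. So $L>0$.

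The first-order condition reads $\pi-X^2\hat P'(X)=\gamma C(X)$, so $M=\gamma F$. As $C(X)\le\pi$, it also gives $(1-\gamma)\pi\le X^2\hat P'(X)$. Hence $\mathbb E[\pi;D]=\ell\mathcal N$, and $\pi(t)=\mathcal N$ because $t\in D$ by (11). Lemma 4 and (13) now give

$$L=(1+\omega)\,at\,\mathbb P(A).\tag{21}$$

Type $t$ could place the order of any type $v\in A_+$. Therefore

$$\pi^N(v)\le\pi^N(t)+X(v)(v-t)\le2\eta at.$$

It follows that $L-F=\mathbb E[\pi^N]=\omega L$. So $F\sim L$, and Theorem 2 gives $I/\Gamma(L)\to1-\gamma$.

*The frontier.* As functions of $\ell$, the scales $t$, $a$, $\kappa$ are slowly varying at $0$. For $t$ this follows from (9), and for $a$ and $\kappa$ from Assumption 1. So $\Gamma$ is regularly varying at $0$ with index $1$. Such a function satisfies $\sup_{0<\ell'\le\ell}\Gamma(\ell')\sim\Gamma(\ell)$ (Bingham, Goldie and Teugels 1987, Theorem 1.5.3). Theorem 2 therefore gives $I^*(\ell)\le(1+o(1))\Gamma(\ell)$.

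For the lower bound, take the equilibria of Theorem 1(b) with $\mathbb P(|v|>\tau)\to0$. Then $0<L\to0$ and $M=0$, so $I\sim\Gamma(L)$. No type in $D$ trades, because its first-order condition would give $v=\mathcal N$, contradicting $|v|>\tau$. The proof of (21) applies, and with Lemma 4 it gives

$$\mathbb P(|v|>\tau)\sim\phi(L),\qquad\text{where }\phi(\ell)=\frac{\ell}{a(\ell)\,t(\ell)}.$$

Given a loss budget $\ell_0\to0$ and $\delta\in(0,1)$, choose $\tau$ with $\mathbb P(|v|>\tau)=\phi((1-\delta)\ell_0)$. Since $\phi(\ell)/\ell$ is increasing, $L\sim(1-\delta)\ell_0$. So eventually $L\le\ell_0$, and $I\sim(1-\delta)\Gamma(\ell_0)$. Letting $\delta\to0$ slowly proves (a), and hence (b).

*Convex penalties.* Suppose $A_+$ is nonempty, and let $v_1=\inf\{v:X(v)\ge(1-\eta)a\}$. By (11), $v_1\ge t$. Take $v\in A_+$, let $x=X(v)$, and let $\beta\ge0$ be the left derivative of $C$ at $x$. Optimality of $x$ gives

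$$\beta\le v-\hat P(x)-x\hat P'(x).$$

On $[0,(1-\eta)a]$ the slope of $C$ is at most $\beta$, and $|(y\hat P(y))'|\le\nu$ for some $\nu=\mathcal N$. A type above $\beta+\nu$ does not sell, and its objective is strictly increasing on that interval. So it orders at least $(1-\eta)a$. Hence $v_1\le\beta+\nu$, and

$$x\hat P'(x)\le v-v_1+\mathcal N.$$

By (9) and Lemma 4,

$$\mathbb E[(v-v_1)^+]\le\big(\mathbb P(A_+)+\ell\mathcal N\big)\frac{t}{\lambda-\log2}.$$

Adding the same estimates for sellers and using (13),

$$J\le(1+\omega)\frac{t^2}{a\lambda}\mathbb P(A)+\ell\mathcal N\le(1+\omega)\frac{\ell t}{a^2\lambda}.$$

The first inequality of Lemma 5 now proves (c). ∎

## 5 Mild enforcement in the Gaussian model

Let $u$ and $v$ be standard Gaussian. Monteiro and Tourky (2026, Theorem 1.1) prove that $X(v)=v$ is the only equilibrium of $\mathcal K(0)$. Its outcome is $L=I=\frac12$. In CCG's model the unregulated outcome and all flat fines are efficient. Both statements fail here.

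**Theorem 4.** *Let $u$ and $v$ be standard Gaussian. There is a convex penalty, smooth up to a position limit and infinite beyond it, that has an equilibrium with*

$$I>\tfrac12\qquad\text{and}\qquad L<\tfrac12.$$

*There is $K_0>0$ such that this equilibrium has strictly higher $I$ and strictly lower $L$ than every equilibrium of every flat fine $K\in[0,K_0)$.*

The gain in our construction is extremely small. It shows that exact efficiency fails, and it is consistent with CCG's numerical findings.

### 5.1 First-order effect of a penalty

For a polynomial $q$, define the polynomials

$$\mathcal Qq(y)=\mathbb E\big[(v-\tfrac y2)(y-v)q(v)\,\big|\,u+v=y\big],\qquad \mathcal Aq(x)=\frac{d}{dx}\Big(x\,\mathbb E[\mathcal Qq(x+u)]\Big).$$

To first order in $\varepsilon$, the demand $v+\varepsilon q(v)$ changes the price by $\varepsilon\mathcal Qq$. It is optimal under the marginal penalty $-\varepsilon(q+\mathcal Aq)$, and it changes $I$ by $\frac\varepsilon2\mathbb E[vq(v)]$. The next lemma, proved in the Appendix, shows that the feedback through prices can outweigh the direct effect of a penalty.

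**Lemma 6.** *There are an odd polynomial $q$ and $\theta>0$ such that*

$$q(x)+\mathcal Aq(x)=-x^{61}-\theta x\qquad\text{and}\qquad q_1:=\mathbb E[vq(v)]>0.$$

### 5.2 Proof of Theorem 4

*Step 1: the demand and its price.* Let $\varepsilon$ be small and $R=\log(1/\varepsilon)$. Let $\bar v$ be $v$ clipped to $[-R,R]$, and set

$$X(v)=\bar v+\varepsilon q(\bar v).$$

Write $\tilde O(\varepsilon^k)$ for $O(\varepsilon^kR^j)$ with some fixed $j$. For $|y|\le1.2R$ and $|v|\le R$,

$$f(y-X)=f(y-v)\big(1+\varepsilon(y-v)q(v)+\tilde O(\varepsilon^2)\big).$$

The density of $u+v$ at $y$ is at least $ce^{-0.36R^2}$. Types with $|v|>R$ contribute only $O(R^je^{-R^2/2})$ to the integrals in (2) and to those defining $\mathcal Qq$. Hence

$$P(y)=\tfrac y2+\varepsilon\mathcal Qq(y)+\tilde O(\varepsilon^2)\qquad(|y|\le1.2R).$$

We have $\hat P'(x)=\mathbb E[uP(x+u)]$ and $\hat P''(x)=\mathbb E[(u^2-1)P(x+u)]$. For $|x|\le1.1R$, Lemma 1(i) shows that the event $|u|>0.1R$ contributes $o(\varepsilon^2)$ to both. So

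$$(x\hat P(x))''=1+\varepsilon(\mathcal Aq)'(x)+\tilde O(\varepsilon^2)\qquad(|x|\le1.1R).$$

*Step 2: the penalty.* For small $\varepsilon$, the demand $X$ is strictly increasing on $[-R,R]$. Let $\bar x=X(R)$, and let $V:[-\bar x,\bar x]\to[-R,R]$ be the inverse of $X$. Then $V'(x)=1-\varepsilon q'(x)+\tilde O(\varepsilon^2)$. Define

$$C(x)=\int_0^xV(s)\,ds-x\hat P(x)\quad\text{for }|x|\le\bar x,\qquad C(x)=\infty\quad\text{otherwise}.$$

This function is even and vanishes at $0$. On $[-\bar x,\bar x]$, Lemma 6 gives

$$C''(x)=\varepsilon(61x^{60}+\theta)+\tilde O(\varepsilon^2)>0.$$

So $C$ is a convex penalty. The IT's objective on $[-\bar x,\bar x]$ is $xv-\int_0^xV$, which is strictly concave and maximal at $X(v)$. Hence $(X,P)$ is an exact equilibrium of $\mathcal K(C)$.

*Step 3: the outcome.* The conditional expectation predicts $v$ at least as well as linear regression on $d$. Therefore, for small $\varepsilon$,

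$$I\ge\frac{\mathbb E[vX]^2}{1+\mathbb E[X^2]}=\frac{1+2\varepsilon q_1+O(\varepsilon^2)}{2+2\varepsilon q_1+O(\varepsilon^2)}>\frac12.$$

Lemma 2(iv) then gives $L^2\le I(1-I)<\frac14$.

*Step 4: small flat fines.* Take any equilibria $X_n$ of flat fines $K_n\to0$. As in Section 3.2, every subsequence has a further subsequence that converges to an equilibrium of $\mathcal K(0)$. By the theorem of Monteiro and Tourky, the limit is $X(v)=v$. So $(L_n,I_n)\to(\frac12,\frac12)$ by Lemma 1(iii), which proves the second claim. ∎

Theorem 4 also holds for CCG's criterion $S$. Our equilibrium has $S\le\sqrt{1-I}<1/\sqrt2$. In Step 4, $S_n\to1/\sqrt2$, because the proof of Lemma 1(iii) applies equally to $\mathbb E[v^2\mid d]$.

## References

Athey, S. (2001). Single crossing properties and the existence of pure strategy equilibria in games of incomplete information. *Econometrica* 69, 861–889.

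Bingham, N., C. Goldie and J. Teugels (1987). *Regular Variation*. Cambridge University Press.

Carré, S., P. Collin-Dufresne and F. Gabriel (2022). Insider trading with penalties. *Journal of Economic Theory* 203, 105461. Our descriptions and lemma numbers refer to arXiv:1809.07545.

Çetin, U. (2023). Insider trading with penalties, entropy and quadratic BSDEs. arXiv:2311.12743.

DeMarzo, P., M. Fishman and K. Hagerty (1998). The optimal enforcement of insider trading regulations. *Journal of Political Economy* 106, 602–632.

Kühn, C. and C. Lorenz (2023). Insider trading in discrete time Kyle games. arXiv:2312.00904.

Kyle, A. (1985). Continuous auctions and insider trading. *Econometrica* 53, 1315–1335.

Ma, J., W. Xia and J. Zhang (2025). Wealth or stealth? The camouflage effect in insider trading. arXiv:2512.06309.

McLennan, A., P. Monteiro and R. Tourky (2017). On uniqueness of equilibrium in the Kyle model. *Mathematics and Financial Economics* 11, 161–172.

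Monteiro, P. and R. Tourky (2026). The one-period Kyle model has one equilibrium. arXiv:2607.23585.

Shin, J. (1996). The optimal regulation of insider trading. *Journal of Financial Intermediation* 5, 49–73.

*The Price of Being Right: A Quantitative Theory of the Limits of Market Efficiency* (2027). arXiv:2612.40434.

## Appendix A. Additional proofs

### A.1 Lemma 1

(i) The numerator and the denominator of (2) are Lipschitz, and the denominator is positive. So $P$ is locally Lipschitz. By log-concavity, $\mathbb E[e^{\delta|v|}]<\infty$ for some $\delta>0$. Jensen's inequality gives

$$e^{\delta|P(y)|}\le\frac{\mathbb E[e^{\delta|v|}f(y-X)]}{\mathbb E[f(y-X)]}\le\frac{2f(0)\,\mathbb E[e^{\delta|v|}]}{f(|y|+b)}.$$

Since $\psi$ grows polynomially, so does this bound on $|P|$.

(ii) Differentiate $\hat P(x)=\int P(y)f(y-x)\,dy$, using $f'=-hf$ and (i). The derivative is continuous by dominated convergence.

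For $y<y'$, the ratio $f(y'-x)/f(y-x)$ is non-decreasing in $x$. If $X$ is non-decreasing, the posterior law of $v$ thus increases with $y$ in the likelihood ratio order, and so $P$ is non-decreasing. The last formula follows by integration by parts.

(iii) The numerators and denominators of (2) for $X_n$ and $X$ differ by at most $c\,\mathbb E[(1+|v|)(|X_n-X|\wedge1)]$, which tends to $0$. Hence $P_n\to P$ locally uniformly. By (i), the same holds for $\hat P_n$. Finally, $P_n(X_n+u)\to P(X+u)$ in probability, and these variables are bounded in $L^4$ by Jensen's inequality. They therefore converge in $L^2$, and (3) gives the claim. ∎

### A.2 Lemma 2

(i) Adding the optimality inequalities of two types gives $(X(v)-X(v'))(v-v')\ge0$.

(ii) For $x$ between $0$ and $X(v)$, we have $C(x)\le C(X(v))<\infty$, so the inequality follows from (1). Letting $x\to X(v)$ gives $X(v-\hat P(X)-X\hat P'(X))\ge0$. Also $\hat P'\ge0$ by Lemma 1.

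(iii) Let $k_n$ be $k$ clipped to $[-n,n]$. Since $\mathbb E[k_n(d)(v-P(d))]=0$, identity (4) holds for $k_n$. Its left integrand is nonnegative and non-decreasing in $n$, because $\pi\ge0$. Its right integrand is dominated by $|u|\,|v-P(d)|$. Letting $n\to\infty$ proves (4). The choice $k(x)=x$ gives $\mathbb E[\pi]=L$.

(iv) The variables $u$ and $v$ are orthonormal, so Bessel's inequality gives

$$I=\mathbb E[P(d)^2]\ge\mathbb E[uP(d)]^2+\mathbb E[vP(d)]^2=L^2+I^2.$$

Type $v$ can abstain or copy type $s$, and $\pi^N(s)\ge0$. So $\pi(v)\ge\pi^N(v)\ge(X(s)(v-s))^+$. Taking expectations gives the bounds on $X(s)$. ∎

### A.3 Lemma 6

Let $H_n$ be the Hermite polynomials, with generating function $g_s(x)=e^{sx-s^2/2}=\sum_ns^nH_n(x)/n!$. Given $u+v=y$, the variable $v-y/2$ is $N(0,\frac12)$. Gaussian integration gives

$$\mathcal Qg_s(y)=\Big(\frac{sy}4-\frac{s^2}4-\frac12\Big)e^{sy/2-s^2/4},\qquad \mathbb E[\mathcal Qg_s(x+u)]=\tfrac12(s\partial_s-1)\,g_{s/2}(x).$$

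Hence $\mathbb E[\mathcal QH_n(x+u)]=\mu_nH_n(x)$ with $\mu_n=(n-1)2^{-n-1}$, and

$$\mathcal AH_n=\mu_n\big((n+1)H_n+n(n-1)H_{n-2}\big).$$

On odd polynomials, $1+\mathcal A$ is therefore triangular with positive diagonal. So there is an odd polynomial $p$ of degree $61$ with $p+\mathcal Ap=-x^{61}$.

To compute $\mathbb E[vp(v)]$, let $w=\sum_{k=0}^{30}b_kH_{2k+1}$, where $b_0=1$ and

$$\frac{b_k}{b_{k-1}}=-\frac{\mu_{2k+1}}{1+(2k+2)\mu_{2k+1}}=-\frac{k}{2\,(4^k+k(k+1))}.$$

Since $\mathbb E[H_n(v)H_m(v)]=n!\,\mathbb I_{n=m}$, this recursion says that

$$\mathbb E[w(v)\,(H_n+\mathcal AH_n)(v)]=\mathbb E[vH_n(v)]\qquad\text{for all odd }n\le61.$$

Thus $\mathbb E[vp(v)]=-\mathbb E[v^{61}w(v)]$. Integration by parts gives $\mathbb E[v^{61}H_{2k+1}(v)]=61!!\cdot2^k\,30!/(30-k)!$. Therefore

$$\mathbb E[vp(v)]=-61!!\sum_{k=0}^{30}(-1)^kT_k,\qquad T_0=1,\quad\frac{T_k}{T_{k-1}}=\frac{k(31-k)}{4^k+k(k+1)}.$$

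The first six ratios are $5$, $\frac{29}{11}$, $\frac{21}{19}$, $\frac9{23}$, $\frac{65}{527}$ and $\frac{75}{2069}$, and all later ratios are below $1$. The alternating sum is thus at most its partial sum up to $k=6$, which is less than

$$1-5+13.19-14.56+5.71-0.70+0.03=-0.33.$$

Hence $\mathbb E[vp(v)]>0$. Take $\theta=\frac12\mathbb E[vp(v)]$ and $q(x)=p(x)-\theta x$. Since $\mathcal AH_1=0$, this $q$ has the required properties. ∎
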